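# Estimation of Compositional Mean Functions of Functional Data under Long-Range Dependence

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the mean function of $n$ random images recorded at $N$ lattice points of $[0,1]^d$. The mean is composed of $t$-variate modules of smoothness $\beta$. The images have long memory, so that the top eigenvalue of their kernel matrix has order $N^{-\varrho}$ with $0<\varrho<1$. We show that, on sufficiently fine grids, the least squares deep ReLU estimator is rate optimal if and only if $\beta\le d/t$, which is the threshold in the Morse–Sard theorem. Above this threshold it loses a polynomial factor at every network size. The minimax exponent is obtained by replacing the intrinsic dimension $t$ with the median of $\varrho t$, $\varrho d/\beta$ and $t-(1-\varrho)d$. We prove this formula for every $\beta\ge1$ when $\varrho\ge\sqrt{1-t/d}$, and for every $\varrho$ when $\beta\le(1+\sqrt{1-t/d})\,d/t$. In the remaining range we prove it as a lower bound on the risk.

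*Key words and phrases:* Composition class; functional data analysis; long memory; minimax rate; Morse–Sard theorem; ReLU network.

## 1 Introduction

A sample of images can be regarded as $n$ independent random functions on $[0,1]^d$, all recorded at the same $N$ pixels. The accuracy with which their mean $f_0$ can be recovered depends on the structure of $f_0$ and on the dependence among the pixels of one image. For neural network methods, the usual structural assumption is that $f_0$ is a composition of $\beta$-smooth modules with at most $t$ arguments each. With independent errors, the rate of convergence then involves only the ratio $\beta/t$, which measures the entropy of the class.

This paper asks whether entropy still determines the rate when the pixels are strongly dependent, and whether a network fitted by least squares remains optimal.

### 1.1 Related literature

Wang, Cao and Shang [17] fitted a sparse ReLU network to the averaged image. They assumed that the largest eigenvalue of the kernel matrix is $O(N^{-\varrho})$, and obtained the squared error $(nN^\varrho)^{-2\beta/(2\beta+t)}$ up to logarithms. They gave no lower bound. As pointed out in [20], a fixed continuous nonzero covariance function forces $\varrho=0$. That case is treated in [5, 20, 12], where the rates contain the term $n^{-1}$. An exponent $0<\varrho<1$ does occur when the covariance decays slowly with the distance measured in pixels, that is, under long memory.

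For univariate smooth regression with long memory and a fixed design, the optimal rate is $N^{-2\beta\varrho/(2\beta+\varrho)}$; see [8, 18, 9], and [6] for model selection. Under a random design, Yang [21] showed for general classes that the effects of entropy and dependence separate. Networks for composition classes were analysed in [3, 13] for independent data, and network estimators for dependent sequences in [2, 7]. Abraham and Deo [1] noted that weak norms are difficult to use with compositions, and we meet the same difficulty. We know of no published minimax result for composition classes on a lattice with long-memory errors.

Our proofs borrow three classical ideas.

- Whitney [19] constructed a differentiable function that is not constant on a connected set of critical points. Conversely, by the quantitative Morse–Sard theorem [22], a $C^\beta$ map $\mathbb R^d\to\mathbb R^t$ sends the zeros of its derivative to a set of dimension at most $d/\beta$. This set is null when $\beta>d/t$.
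- Kolmogorov [10] encoded small cubes by sums of univariate functions; see also [14].
- Bernstein [4] counted dimensions in modules of differential operators. Lemma 4 below is an elementary, uniform version of his argument that integration preserves holonomicity.

### 1.2 Our contributions

Put $T=nN^\varrho$ and $\phi(\tau)=T^{-2\beta/(2\beta+\tau)}$, so that the bound of [17] is $\phi(t)$. In the ranges given in the abstract, we show that the minimax risk is $\phi(t_\varrho)T^{o(1)}$, where

$$
t_\varrho=\operatorname{median}\Big\{\varrho t,\ \frac{\varrho d}{\beta},\ t-(1-\varrho)d\Big\}. \tag{1}
$$

For $\beta\le d/t$ the median is $\varrho t$, and the least squares network attains the rate. For $\beta>d/t$ the ambient dimension enters the exponent. In the middle regime the rate is $T^{-2\beta^2/(2\beta^2+\varrho d)}$, which contains the square of the smoothness and does not contain $t$. For every $\beta>d/t$ and every $\varrho$, we prove that the least squares network stays at $\phi(\varrho t)$, while another estimator is polynomially better.

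The reason is geometric. Long-memory noise is strongest at low frequencies, so the difficulty depends on how many parameters a composition can place there. If an inner map is constant on many cubes and takes well separated values on them, an outer module can assign an arbitrary height to each cube. The Morse–Sard theorem limits this device. Our main technical result, Lemma 6, gives a corresponding limit at any depth, by bounding the entropy of the low-resolution images that compositions can produce.

Sections 2 and 3 define the classes and the model. Section 4 states the results, and Section 5 describes what remains open. All proofs are in Section 6.

## 2 Review of ReLU Networks and Composition Classes

Write $\sigma_{\mathbf v}(\mathbf y)=(\max(y_k-v_k,0))_k$. A network with $L$ hidden layers and widths $\mathbf p=(d,p_1,\dots,p_L,1)$ is a function

$$
f(\mathbf x)=\mathbf W_L\sigma_{\mathbf v_L}\mathbf W_{L-1}\cdots\sigma_{\mathbf v_1}\mathbf W_0\mathbf x .
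$$

Let $\mathcal F(L,\mathbf p,s,F)$ consist of the networks with all parameters in $[-1,1]$, at most $s$ nonzero parameters, and $\|f\|_N\le F$. The empirical norm $\|\cdot\|_N$ is defined in Section 3.

For $\beta=k+\gamma$ with $k$ an integer and $0<\gamma\le1$, the $C^\beta$ norm is the sum of the sup norms of the derivatives of order at most $k$ and the $\gamma$-Hölder seminorms of those of order $k$. Starting from $z_p=x_p$ for $p\le d$, define

$$
z_{d+v}=g_v\big(\mathbf A_v(z_1,\dots,z_{d+v-1})^\top\big),\quad v=1,\dots,J,\qquad f(\mathbf x)=\mathbf a^\top(z_1,\dots,z_{d+J})^\top . \tag{2}
$$

The modules $g_v:\mathbb R^t\to\mathbb R$ have $C^\beta$ norm at most $B$. The matrices $\mathbf A_v$ and the vector $\mathbf a$ have entries in $\{0,\pm1\}$ and are called the wiring. We denote the class of all such $f$ by $\mathcal H=\mathcal H(\beta,t,J,B)$.

Linear maps are infinitely smooth. Hence, for $\beta\ge1$, the class $\mathcal H$ lies in a class $\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,\mathbf K)$ of [13, 17] with $\min_i\beta_i^*/t_i=\beta/t$. Conversely, each class $\mathcal G$ with $\beta_i=\beta$ and $t_i\le t$ lies in some $\mathcal H$. The case $t=1$ includes additive and generalized additive models.

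## 3 Functional Data Model with Long Memory

Let $m$ be a power of two, $N=m^d$, and $\mathbf X_j=j/m$ for $j\in\{1,\dots,m\}^d$. We observe

$$
Y_{ij}=f_0(\mathbf X_j)+\eta_{ij}+\epsilon_{ij},\qquad i=1,\dots,n.
$$

Here $\eta_i$ is the individual variation and $\epsilon_i$ is the measurement error. The vectors $\eta_i+\epsilon_i$ are independent with law $N(0,\boldsymbol\Sigma)$.

We identify a function with its vector of grid values. Put $\langle f,g\rangle_N=N^{-1}\sum_jf(\mathbf X_j)g(\mathbf X_j)$, with norm $\|\cdot\|_N$, and write the averaged image as $\overline Y=f_0+\xi$. The least squares network estimator minimizes $\|\overline Y-f\|_N$ over $\mathcal F(L,\mathbf p,s,F)$. We compare its risk with the minimax risk

$$
R=\inf_{\widehat f}\sup_{f_0\in\mathcal H}E\|\widehat f-f_0\|_N^2 .
$$

Our lower bounds allow $\boldsymbol\Sigma$ to be known. Our estimators use it only through $\varrho$.

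## 4 Main Results: Minimax Rate and Rate of the Deep Neural Network Estimator

Fix $0<\varrho<1$ and put $\alpha=(1-\varrho)d$. For a finitely supported vector $w$ on $\mathbb Z^d$, let $\widehat w(\nu)=\sum_jw_je^{-\mathrm i\nu\cdot j}$. Constants $c,C>0$ do not depend on $n$ or $N$, and $m$ is assumed to exceed such a constant. We use the following assumptions.

**(A1)** $f_0\in\mathcal H(\beta,t,J,B)$, where $\beta\ge1$, $1\le t<d$, $B>0$ and $J\ge d(t+1)+2^d$.

**(A2)** Uniformly over vectors $w$ on the grid,
$$w^\top\boldsymbol\Sigma w\asymp\int_{[-\pi,\pi]^d}|\widehat w(\nu)|^2|\nu|^{-\alpha}\,d\nu .$$

**(A3)** $T\le m^{2\beta+t_\varrho}$.

**(A4)** For an integer $1\le D\le N$, the class $\mathcal F_D$ has $L=\lceil C_0\log T\rceil$, $p_l=\lceil C_0D\rceil$ and $s=\lceil C_0DL\rceil$. The constant $F\ge1$ bounds all members of $\mathcal H$ on $[0,1]^d$, and $C_0$ is a sufficiently large constant. The least squares estimator over $\mathcal F_D$ is $\widehat f_D$.

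The condition on $J$ in (A1) is used only for lower bounds. Assumption (A2) holds if $\eta_i$ is a stationary Gaussian field on $\mathbb Z^d$ with spectral density of order $|\nu|^{-\alpha}$, and the measurement errors are independent Gaussian variables with bounded variances. By Lemma 1, the top eigenvalue of $\boldsymbol\Sigma/N$ then has order $N^{-\varrho}$, as in [17].

Assumption (A3) says that the squared interpolation error $m^{-2\beta}$ is at most $\phi(t_\varrho)$. When $\beta>d/t$ and $t\le2$, it asks only that $N$ exceed a fixed power of $n$. Assumption (A4) describes sparse networks of logarithmic depth, as in [13, 17], with the size left free.

Since $t-\alpha<\varrho t$, formula (1) reads $t_\varrho=\max\{\varrho\min(t,d/\beta),\,t-\alpha\}$. Define also

$$
\bar t_\varrho=\max\Big\{t_\varrho,\ \frac{\varrho t\beta}{2\beta-1}\Big\}.
$$

**Theorem 1.** *Assume (A1) and (A2).*

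*(a) If $\beta\le d/t$, then for all $n\ge1$,*
$$c(\log T)^{-2\beta(\beta+1)}\le\frac{R}{\min\{n^{-1},\phi(\varrho t)\}}\le C\log^3T .$$

*(b) If $\beta>d/t$ and (A3) holds, then for every $\kappa>0$,*
$$c\,\phi(t_\varrho)(\log T)^{-2\beta(\beta+1)}\le R\le C_\kappa\,\phi(\bar t_\varrho)\,T^\kappa .$$

**Theorem 2.** *Assume (A1), (A2) and (A4), and let $R_{\rm DNN}=\min_D\sup_{f_0\in\mathcal H}E\|\widehat f_D-f_0\|_N^2$. Then*
$$R_{\rm DNN}\le C\min\{n^{-1},\phi(\varrho t)\}\log^3T .$$
*If (A3) also holds, then $R_{\rm DNN}\ge c\,\phi(\varrho t)\log^{-6}T$.*

The upper bound in Theorem 2 follows from a standard entropy argument and serves as a benchmark. Comparing the two theorems answers the questions of Section 1.

**Corollary 1.** *Assume (A1)–(A4), and put $\varrho_0=\sqrt{1-t/d}$ and $\beta_0=(1+\varrho_0)d/t$.*

*(i) If $\beta\le d/t$, then $R_{\rm DNN}/R\le C(\log T)^C$. If $\beta>d/t$, then $R_{\rm DNN}/R\ge cT^c$.*

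*(ii) If $\varrho\ge\varrho_0$ or $\beta\le\beta_0$, then $R=\phi(t_\varrho)T^{o(1)}$.*

### 4.1 Example 1

Take planar images with univariate modules and $\varrho=3/4$. Here $d=2$, $t=1$ and $\varrho>\varrho_0$, so the exponent is determined for every smoothness:

$$
t_\varrho=\begin{cases}3/4,&1\le\beta\le2,\\ 3/(2\beta),&2\le\beta\le3,\\ 1/2,&\beta\ge3.\end{cases}
$$

At $\beta=3$, the bound of [17] is $T^{-6/7}$, the best least squares network has rate $T^{-8/9}$, and the minimax rate is $T^{-12/13}$.

### 4.2 Example 2

Let $\eta_i$ be the Gaussian free field on $\mathbb Z^3$. Its spectral density has order $|\nu|^{-2}$, so $\varrho=1/3$ and $T=nm$. For $t=1$, the minimax rate is $T^{-6\beta/(6\beta+1)}$ when $\beta\le3$, and $T^{-2\beta^2/(2\beta^2+1)}$ when $3\le\beta\le3+\sqrt6$.

An additive mean can be estimated with risk $O(T^{-1}+m^{-2\beta})$; see the end of Section 6.5. Thus long memory separates additive models from deeper compositions of the same modules, although their entropies have the same order.

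## 5 Discussion

Under long memory, the entropy of a composition class gives the correct rate exactly up to the Morse–Sard threshold. We have not determined the exponent when both $\beta>\beta_0$ and $\varrho<\varrho_0$, except where $\bar t_\varrho=t_\varrho$. The extra term in $\bar t_\varrho$ comes from linearizing (2) in its modules, and we conjecture that (1) is correct throughout.

For $\beta>d/t$ we have not treated grids that violate (A3). The estimator behind Theorem 1(b) searches over large finite sets and needs the parameters of the class. A practical, adaptive version would be of interest.

## 6 Supplementary Material

The resolutions $K$ and $M$ are powers of two not exceeding $m$. Let $\mathcal Q_K$ be the partition of $(0,1]^d$ into half-open cubes of side $1/K$. Let $P_K$ be the orthogonal projection onto the grid functions that are polynomials of degree at most $d$ on each of these cubes.

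### 6.1 Preliminary lemmas

**Lemma 1.** *Under (A2) the following hold.*

*(a) $E\|\xi\|_N^2\le C/n$, and $E\langle\xi,w\rangle_N^2\le C\|w\|_N^2/T$ for all $w$.*

*(b) If $P_Kw=0$, then $E\langle\xi,w\rangle_N^2\le CK^{-\alpha}\|w\|_N^2/T$.*

*(c) The $k$-th eigenvalue of the covariance operator of $\xi$, with respect to $\langle\cdot,\cdot\rangle_N$, is at most $Ck^{\varrho-1}/T$.*

*(d) The average $\bar\xi_Q$ of $\xi$ over $Q\in\mathcal Q_K$ has variance at least $cK^{\varrho d}/T$.*

*Proof.* We have $E\langle\xi,w\rangle_N^2=w^\top\boldsymbol\Sigma w/(nN^2)$ and $m^\alpha/(nN)=1/T$. Write $|w|$ for the Euclidean norm, and put $\ell=m/K$.

(a) The diagonal of $\boldsymbol\Sigma$ is bounded because $\alpha<d$. Use $|\widehat w|^2\le N|w|^2$ on $|\nu|\le1/m$ and Parseval's identity elsewhere. This gives $w^\top\boldsymbol\Sigma w\le Cm^\alpha|w|^2$.

(b) For $0<\tau\le1$ put
$$I=\int_{|\nu|\le\tau/\ell}|\widehat w|^2d\nu,\qquad u(x)=\int_{|\nu|\le\tau/\ell}\widehat w(\nu)e^{\mathrm i\nu\cdot x}d\nu .$$
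Then $I=\sum_jw_ju(j)$. On each cube $mQ$ we may subtract from $u$ a Taylor polynomial $p_Q$ of degree $d$ without changing this sum. Taylor's formula and the Sobolev inequality on a cube of side $\ell$ give
$$\sum_{j\in mQ}|u(j)-p_Q(j)|^2\le C\ell^{3d+2}\sup_{mQ}|\nabla^{d+1}u|^2\le C\sum_{k=d+1}^{2d+1}\ell^{2k}\|\nabla^ku\|_{L^2(mQ)}^2 .$$
By Plancherel's theorem, the sum over $Q$ is at most $C\tau^{2d+2}I$. Cauchy–Schwarz now yields $I\le C\tau^{2d+2}|w|^2$. Sum over the dyadic shells in $|\nu|\le1/\ell$, and use Parseval's identity outside. The result is $w^\top\boldsymbol\Sigma w\le C\ell^\alpha|w|^2$.

(c) Since $P_K$ has rank at most $CK^d$, this follows from (a), (b) and the min–max principle.

(d) For $|\nu|\le1/\ell$ we have $|\widehat{\mathbf 1_Q}(\nu)|\ge c\ell^d$. So the variance is at least $c\ell^{\alpha-d}/n$. ∎

**Lemma 2.** *Let $u_1,u_2,\dots$ be finitely many smooth functions on $\mathbb R^d$ with disjoint supports, all of whose subsums belong to $\mathcal H$ on $[0,1]^d$. Suppose that each $u_k$ is supported in a box of volume at most $Cv$ with sides at least $c/K$, and that $|u_k|\le a$ and $|\partial_p^du_k|\le CaK^d$ for all $p$. If $Ta^2vK^\alpha$ is below a sufficiently small constant, then $R\ge c\sum_k\|u_k\|_N^2$.*

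*Proof.* Let $u=(u_k(j/m))_{j\in\mathbb Z^d}$, let $\mathbf u$ be its restriction to the grid, and put $\ell=m/K$. Parseval's identity, Cauchy–Schwarz and (A2) give
$$\mathbf u^\top\boldsymbol\Sigma^{-1}\mathbf u=\sup_w\frac{(w^\top\mathbf u)^2}{w^\top\boldsymbol\Sigma w}\le C\int_{[-\pi,\pi]^d}|\widehat u|^2|\nu|^\alpha d\nu .$$
We have $|\nu|^\alpha\le C\ell^{-\alpha}(1+\ell^{2d}\sum_p|e^{\mathrm i\nu_p}-1|^{2d})$. The $d$-th coordinate differences of $u$ are $O(a\ell^{-d})$, and they and $u$ have $O(Nv)$ nonzero entries. So the integral is at most $C\ell^{-\alpha}a^2Nv$.

Two subsums that differ only in $u_k$ therefore have Kullback–Leibler divergence at most $CTa^2vK^\alpha\le1$. Assouad's lemma [16, Theorem 2.12] gives the claim. ∎

**Lemma 3.** *Let $\xi$ be a centered Gaussian vector in a Euclidean space. Let $\Gamma_H$ be the sum of the $H\ge1$ largest eigenvalues of its covariance, padded with zeros if necessary. Suppose that a compact set $\mathcal S$ is covered by at most $e^H$ balls of radius $r$. For each $w^*\in\mathcal S$ there is a variable $Z\ge0$ with $EZ^2\le C\Gamma_H$ and*
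$$\langle\xi,w-w^*\rangle\le Z(\|w-w^*\|+r)+r\|\xi\|\qquad\text{for all }w\in\mathcal S. \tag{3}$$
*A point $\widetilde w$ of $\mathcal S$ nearest to $w_0+\xi$ satisfies*
$$E\|\widetilde w-w_0\|^2\le C\{\operatorname{dist}^2(w_0,\mathcal S)+\Gamma_H+r^2+rE\|\xi\|\}. \tag{4}$$

*Proof.* Let $Z$ be the maximum of $|\langle\xi,e\rangle|$ over the unit vectors $e$ pointing from $w^*$ to the centers. Then (3) holds. The projection of $\xi$ on its first $H$ eigenvectors has mean square $\Gamma_H$. The remainder has variance at most $\Gamma_H/H$ in every direction, so its maximum over $e^H$ directions has mean square $O(\Gamma_H)$. This bounds $EZ^2$.

For (4), take $w^*$ nearest to $w_0$ and insert (3) in
$$\|\widetilde w-w_0\|^2\le\|w^*-w_0\|^2+2\langle\xi,\widetilde w-w^*\rangle. \qquad\blacksquare$$

### 6.2 Lower bounds in Theorem 1

Fix $b\in C_c^\infty(0,1)$ with $0\le b\le1$ and $b=1$ on $[1/4,3/4]$.

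*One module.* For $K\le m/8$ and $k\in\{0,\dots,K-1\}^t$, let
$$u_k(\mathbf x)=a\,\chi(x_{t+1},\dots,x_d)\prod_{p\le t}b(Kx_p-k_p), \tag{5}$$
where $\chi$ is a fixed smooth cutoff equal to one on $[0,1]^{d-t}$. All subsums belong to $\mathcal H$ when $a\le cK^{-\beta}$. Lemma 2 with $v=K^{-t}$ gives
$$R\ge c\min\{K^{-2\beta},K^{t-\alpha}/T\}.$$
If $t_\varrho=t-\alpha$, then (A3) permits $K\asymp T^{1/(2\beta+t_\varrho)}$, and so $R\ge c\,\phi(t_\varrho)$.

*A flat inner map.* Let $\bar\beta=\max(\beta,d/t)$ and $M=2^G\le m/8$ with $G\ge2$. Start from $[0,1]$, remove the central fraction $1/G$ of every remaining interval, and do this $G$ times. The intervals of generation $k$ have length
$$\ell_k=2^{-k}(1-1/G)^k\ge2^{-k}/4,$$
and the gaps between them are at least $2^{-k}/(2G)$.

There is therefore a smooth function $e_k$ on $\mathbb R$ that equals $0$ on the left children and $1$ on the right children of generation $k$, with $\|e_k\|_{C^\beta}\le C(G2^k)^\beta$. Number the pairs $(k,p)$ with $k\le G$ and $p\le d$ by $i(k,p)=d(k-1)+p$. Define $h=(h_1,\dots,h_t)$ by
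$$h_j(\mathbf x)=c_1G^{-\beta-1}\sum_{i(k,p)\equiv j\ (\mathrm{mod}\ t)}2^{-\bar\beta\, i(k,p)/d}\,e_k(x_p).$$
Since $\bar\beta\ge\beta$, each $h_j$ is a sum of $d$ univariate functions of $C^\beta$ norm at most $B$, provided that $c_1$ is small.

The map $h$ has a constant value $y_Q$ on each of the $M^d$ products $Q$ of intervals of generation $G$. Within one coordinate $h_j$, consecutive weights have ratio $2^{-\bar\beta t/d}\le1/2$. Hence two different strings of digits give sums that differ by at least the smallest weight. It follows that
$$|y_Q-y_{Q'}|_\infty\ge\delta:=c_1G^{-\beta-1}M^{-\bar\beta}\qquad(Q\ne Q').$$

*The outer modules.* Let $b_M$ be the sum of copies of $b$, one rescaled to each interval of generation $G$. Then $\|\delta b_M\|_{C^\beta}\le C\delta M^\beta\le B$. Choose $\psi\in C_c^\infty((-1/2,1/2)^t)$ equal to $(4dy_1)^d/d!$ on $[-1/4,1/4]^t$. For $\theta_Q\in\{0,1\}$ put
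$$g(y)=a\sum_Q\theta_Q\,\psi\big((y-y_Q)/\delta\big).$$
The summands have disjoint supports, so $\|g\|_{C^\beta}\le B$ when $a\le c\delta^\beta$. With $\mathbf e_1$ the first unit vector of $\mathbb R^t$, define
$$f_\theta(\mathbf x)=\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\,g\Big(h(\mathbf x)+\frac{\delta}{4d}\sum_{p\in S}b_M(x_p)\,\mathbf e_1\Big).$$
This uses $dt+d+2^d$ modules, so $f_\theta\in\mathcal H$.

Outside the cubes $Q$, some $b_M(x_p)$ vanishes and the terms cancel in pairs. On $Q$ we use the identity $\sum_S(-1)^{d-|S|}(\sum_{p\in S}b_p)^d=d!\prod_pb_p$. Together these give
$$f_\theta(\mathbf x)=a\sum_Q\theta_Q\mathbf 1_Q(\mathbf x)\prod_{p=1}^db_M(x_p).$$
Lemma 2 with $K=M$ and $v=M^{-d}$ now yields $R\ge c\min\{\delta^{2\beta},M^{\varrho d}/T\}$.

Let $M_*=T^{1/(2\beta\bar\beta+\varrho d)}$, and take the largest $M\le\min(M_*,m/8)$. Then $M^{-2\beta\bar\beta}\ge M^{\varrho d}/T$, so
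$$R\ge c(\log T)^{-2\beta(\beta+1)}\frac{\min(M_*,m)^{\varrho d}}{T}=c(\log T)^{-2\beta(\beta+1)}\min\{\phi(\varrho d/\bar\beta),n^{-1}\}.$$
This is the lower bound in (a). In (b), the remaining case is $t_\varrho=\varrho d/\beta$. There (A3) gives $M_*\le m$, so the minimum is $\phi(t_\varrho)$. ∎

### 6.3 Proof of Theorem 2

We use three properties of $\mathcal F_D$. The first two are due to Schmidt-Hieber.

1. For $D\ge2$, every $f_0\in\mathcal H$ is uniformly within $CD^{-\beta/t}$ of a network bounded by $F$ with parameters in $[-1,1]$, depth $O(\log D)$, width $O(D)$ and sparsity $O(D\log D)$. See [13, proof of Theorem 1] and [15]. Adding identity layers places this network in $\mathcal F_D$. For $D=1$ the zero network suffices.

2. The logarithm of the sup-norm covering number at radius $r$ is at most $(s+1)\log\{2r^{-1}(L+1)\prod_l(p_l+1)^2\}$ [13, Lemma 5]. For $r=T^{-2}$ this is at most $CD\log^3T$.

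3. If $M^d\le D$, every function bounded by $F$ and constant on the cubes of $\mathcal Q_M$ agrees on the grid with a member of $\mathcal F_D$.

To prove property 3, let $\prod_p[a_p,b_p]$ be the convex hull of the grid points of $Q$. On the grid,
$$\mathbf 1_Q(\mathbf x)=\Big(1-m\sum_p\{(a_p-x_p)_++(x_p-b_p)_+\}\Big)_+ .$$
Multiplication by $m$ takes $\log_2m$ doubling layers. Each cube therefore needs bounded width and $O(L)$ parameters.

*Upper bound.* Properties 1 and 2, Lemma 1(c) and (4) bound the risk by
$$CD^{-2\beta/t}+C(D\log^3T)^\varrho/T.$$
Put $D_*=T^{t/(2\beta+\varrho t)}$, so that $D_*^{-2\beta/t}=D_*^\varrho/T=\phi(\varrho t)$. Note that $D_*\le N$ exactly when $\phi(\varrho t)\le n^{-1}$. In that case take $D=\lfloor D_*\rfloor$. Otherwise take $D=N$. Then property 3 gives $\|\widehat f_N-f_0\|_N\le2\|\xi\|_N$, and Lemma 1(a) applies. This also completes the proof of Theorem 1(a).

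*Lower bound for small networks.* By (A3), $D_*\le m^t$. Use (5) with $K\asymp D_*^{1/t}$ and $a=cK^{-\beta}$. The Varshamov–Gilbert bound [16, Lemma 2.9] provides $e^{cD_*}$ members of $\mathcal H$ at mutual $\|\cdot\|_N$-distance at least $cK^{-\beta}$.

Suppose that $D\le c_2D_*/\log^3T$ with $c_2$ small. By property 2, one of these functions is at distance at least $c'K^{-\beta}$ from $\mathcal F_D$. The risk at that function is at least $c\,\phi(\varrho t)$.

*Lower bound for large networks.* Take $f_0=0$ and the largest $M$ with $M^d\le D$. By Lemma 1(d), there is $0<c_3\le1$ such that
$$E|\bar\xi_Q|\ge a:=c_3(D^\varrho/T)^{1/2}\qquad(Q\in\mathcal Q_M).$$
Since $a\le1$, the function $f=a\sum_Q\operatorname{sign}(\bar\xi_Q)\mathbf 1_Q$ is a competitor in the least squares problem. Hence
$$2E\langle\xi,\widehat f_D\rangle_N\ge E\{2\langle\xi,f\rangle_N-\|f\|_N^2\}\ge a^2 .$$
By (3) with $w^*=0$, the left side is at most
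$$Ca(\log T)^{3/2}\{(E\|\widehat f_D\|_N^2)^{1/2}+T^{-2}\}+CT^{-2}.$$
As $a^2\ge c/T$, we obtain $E\|\widehat f_D\|_N^2\ge cD^\varrho/(T\log^3T)$. For $D>c_2D_*/\log^3T$ this is at least $c\,\phi(\varrho t)\log^{-6}T$. ∎

### 6.4 Entropy of low-resolution images

From now on $\beta>d/t$. In particular $\beta>1$, and
$$\mu:=\frac{d-t}{\beta-1}\in(0,t).$$
Constants may depend on an arbitrarily small $\kappa>0$. For a fixed $\varphi\in C_c^\infty((0,1)^d)$, define the image of $f$ at resolution $K$ by
$$\mathcal L_Kf=\Big(K^d\int f(\mathbf x)\varphi(K\mathbf x-k)\,d\mathbf x\Big)_{k\in\{0,\dots,K-1\}^d}.$$
Distances between such vectors are taken in the maximum norm.

**Lemma 4.** *Let $p:\mathbb R^d\to\mathbb R^t$ be a polynomial map of degree at most $b$, where $b\ge1$. As $P$ ranges over the complex polynomials in $(y,\zeta)$ of degree at most $q\ge1$, the functions*
$$\zeta\mapsto\int_{[0,1]^d}P(y,\zeta)e^{\mathrm i\zeta\cdot p(y)}dy$$
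*form a space of dimension at most $Cq^t$. The constant depends only on $d$, $t$ and $b$.*

*Proof.* Let $V_k(q)$ be the space of functions of $(y_{k+1},\dots,y_d,\zeta)$ obtained by integrating over $y_1,\dots,y_k$ only. We prove $\dim V_k(q)\le Cq^{d+t-k}$ by induction on $k$, simultaneously for all $d\ge k$ and all $p$. The case $k=0$ is a count of monomials.

Let $k<d$, and let $V_k^0(q)$ be the subspace of functions that vanish at $y_{k+1}=0$ and at $y_{k+1}=1$. Restriction to either face gives a space of the same kind with $d-1$ in place of $d$. So $V_k^0(q)$ has codimension at most $Cq^{d-1+t-k}$.

Differentiation in $y_{k+1}$ is injective on $V_k^0(q)$ and maps it into $V_k(q+b)$. Its image lies in the kernel of the surjection $V_k(q+b)\to V_{k+1}(q+b)$ given by integration in $y_{k+1}$. Therefore
$$\dim V_{k+1}(q+b)\le\dim V_k(q+b)-\dim V_k(q)+Cq^{d-1+t-k}.$$
Add these inequalities at the $q$ degrees $q,q+b,\dots,q+(q-1)b$. The sum telescopes to
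$$q\dim V_{k+1}(q)\le\dim V_k(q+qb)+Cq^{d+t-k}\le Cq^{d+t-k}.\qquad\blacksquare$$

**Lemma 5.** *Let $h:[-1,2]^d\to\mathbb R^t$ and $A:[-1,2]^d\to\mathbb R$ satisfy $\|h\|_{C^\beta}+\|A\|_{C^{\beta-1}}\le C$, and let $\max(K,\omega^{1/\beta})\le\Lambda\le\omega$. There is a linear space $V$ of dimension at most $C\omega^{\mu+\kappa}\Lambda^{t-\mu}$ with the following property. For every real function*
$$u(y)=\int_{[-1,1]^t}e^{\mathrm i\omega\zeta\cdot y}U(\zeta)\,d\zeta\qquad\text{with }\|U\|_1\le C\omega^t,$$
*we have*
$$\operatorname{dist}\big(\mathcal L_K(A\cdot u\circ h),V\big)\le C\omega\Lambda^{-\beta}\|u\|_\infty+C\omega^{-2\beta}.$$

*Proof.* Convolve $h$ and $A$ at scale $1/\Lambda$ with a smooth kernel supported in $[-1,1]^d$ that has sufficiently many vanishing moments. On $[0,1]^d$ the resulting functions satisfy
$$|h-\widetilde h|\le C\Lambda^{-\beta},\qquad|A-\widetilde A|\le C\Lambda^{1-\beta},\qquad|\partial^a\widetilde A|\le C_a\Lambda^{|a|}.$$
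Moreover $\|\widetilde h\|_{C^\beta}\le C$, and $|\partial^a\widetilde h|\le C_a\Lambda^{|a|-\beta}$ for $|a|\ge\beta$. Since $u$ is band-limited, $\|\nabla u\|_\infty\le C\omega\|u\|_\infty$. Replacing $(h,A)$ by $(\widetilde h,\widetilde A)$ thus costs at most $C\omega\Lambda^{-\beta}\|u\|_\infty$.

Divide $[0,1]^d$ into cells of side $r=1/\lceil(\omega/\Lambda)^{1/(\beta-1)}\rceil$, and put $q=2\Lambda r$. The hypotheses give
$$q\ge1,\qquad Kr\le q,\qquad\omega r^\beta\le q.$$
On one cell write $\mathbf x=\mathbf x_0+ry$ with $y\in[0,1]^d$. Decompose $\omega\widetilde h(\mathbf x)=p(y)+\rho(y)$, where $p$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $y=0$. For $|a|<\beta$ we have $|\partial^a\rho|\le C\omega r^\beta\le Cq$. For $|a|\ge\beta$ we have
$$|\partial^a\rho|\le C_a\omega r^\beta(\Lambda r)^{|a|-\beta}\le C_aq^{|a|}.$$

The contribution of this cell to the $k$-th entry of $\mathcal L_K(\widetilde A\cdot u\circ\widetilde h)$ is
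$$(Kr)^d\int U(\zeta)\int_{[0,1]^d}F_k(y,\zeta)e^{\mathrm i\zeta\cdot p(y)}\,dy\,d\zeta, \tag{6}$$
where $F_k=\varphi(K\mathbf x-k)\widetilde A(\mathbf x)e^{\mathrm i\zeta\cdot\rho(y)}$. By the preceding bounds, the derivatives of $F_k$ of order $j$ in $(y,\zeta)$ are at most $C_jq^j$.

Jackson's theorem on a cube approximates a $C^j$ function by a polynomial of degree $q'$ with uniform error $C_j\|\cdot\|_{C^j}(q')^{-j}$. Take $q'=\lceil q\omega^{\kappa/t}\rceil$ and replace every $F_k$ by such a polynomial. Summed over the cells, the error in each entry is at most $C_jK^d\|U\|_1\omega^{-j\kappa/t}$. For $j$ large enough this is at most $C\omega^{-2\beta}$.

By Lemma 4, the inner integrals in (6) now lie, for all $k$, in a single space of dimension at most $Cq^t\omega^\kappa$. As $U$ varies, the vector (6) therefore ranges over a linear space of at most that dimension. Add these spaces over the cells and take real parts. The resulting space has dimension at most
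$$Cr^{-d}q^t\omega^\kappa\le C\Lambda^t(\omega/\Lambda)^\mu\omega^\kappa.\qquad\blacksquare$$

**Lemma 6.** *Let $0<\delta\le1/2$ and $K\le1/\delta$. The set $\mathcal L_K\mathcal H$ can be covered by $\exp(C\delta^{-\kappa}H_K)$ balls of radius $C\delta^{\beta-\kappa}$, where*
$$H_K=\delta^{-t\beta/(2\beta-1)}+\delta^{-d/\beta}+\delta^{-\mu}K^{t-\mu}.$$

*Proof.* There are finitely many wirings, so we fix one. The arguments of the modules are bounded. After multiplication by a fixed cutoff, we may thus assume that all modules are supported in one fixed cube and have $C^\beta$ norm at most $C$.

Put $\omega_0=\delta^{-\beta/(2\beta-1)}$. By the entropy bound for Hölder balls [11], this set of modules contains a sup-norm net of radius $\omega_0^{-\beta}$ with at most $\exp(C\omega_0^t)$ elements. Write $g_v=\bar g_v+u_v$ with $\bar g_v$ in the net. Then
$$\|u_v\|_\infty\le\omega_0^{-\beta},\qquad\|u_v\|_{C^\beta}\le C,\qquad\|\nabla u_v\|_\infty\le C\omega_0^{1-\beta},$$
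where the last bound follows from the first two by interpolation.

*Linearization.* Let $\bar f$ be the function (2) built from the $\bar g_v$. Let $h_v$ be the argument of its $v$-th module, and let $h_v+\Delta_v$ be the corresponding argument in $f$. The modules are Lipschitz, so $|\Delta_v|\le C\omega_0^{-\beta}$. Hence
$$g_v(h_v+\Delta_v)-\bar g_v(h_v)=\nabla\bar g_v(h_v)\cdot\Delta_v+u_v(h_v)+O\big(|\Delta_v|^{\min(\beta,2)}+\|\nabla u_v\|_\infty|\Delta_v|\big).$$
Since $\beta\min(\beta,2)\ge2\beta-1$, the remainder is $O(\omega_0^{1-2\beta})=O(\delta^\beta)$. Induction on $v$ gives, uniformly on $[0,1]^d$,
$$f=\bar f+\sum_{v=1}^JA_v\cdot u_v\circ h_v+O(\delta^\beta). \tag{7}$$
Each $A_v$ is a polynomial, determined by the wiring, in the components of the functions $\nabla\bar g_w\circ h_w$. So $h_v$ and $A_v$ depend only on the chosen net elements. They are bounded in $C^\beta$ and $C^{\beta-1}$, respectively, on $[-1,2]^d$.

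*Frequency decomposition.* Let $\Phi$ be a real Schwartz function on $\mathbb R^t$ whose Fourier transform is supported in $[-1,1]^t$ and equals one near the origin. Put $\Phi_\omega=\omega^t\Phi(\omega\,\cdot)$ and
$$u_{v,\omega_0}=u_v*\Phi_{\omega_0},\qquad u_{v,\omega}=u_v*(\Phi_\omega-\Phi_{\omega/2})\quad\text{for }\omega=2\omega_0,4\omega_0,\dots\le1/\delta .$$
Then $u_v=\sum_\omega u_{v,\omega}+O(\delta^\beta)$ and $\|u_{v,\omega}\|_\infty\le C\omega^{-\beta}$. The Fourier transform of $u_{v,\omega}$ is bounded and supported in $[-\omega,\omega]^t$.

Set $\Lambda_\omega=\omega^{1/\beta-1}/\delta$. Since $\omega_0\le\omega\le1/\delta$, we have $\omega^{1/\beta}\le\Lambda_\omega\le\omega$. Apply Lemma 5 to $A_v\cdot u_{v,\omega}\circ h_v$, with band limit $\max(\omega,K)$ and with $\Lambda=\max(\Lambda_\omega,K)$.

The second error term in that lemma is at most $C\omega_0^{-2\beta}\le C\delta^\beta$. If $K\le\omega$, the first is at most $C\omega^{1-\beta}\Lambda_\omega^{-\beta}=C\delta^\beta$. If $K>\omega$, it is at most $CK^{1-\beta}\omega^{-\beta}\le C\omega_0^{1-2\beta}=C\delta^\beta$.

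If $\Lambda=K$, the dimension is at most $C\delta^{-\kappa-\mu}K^{t-\mu}$. Otherwise $K<\Lambda_\omega\le\omega$, and the dimension is at most $C\delta^{-\kappa}\omega^\mu\Lambda_\omega^{t-\mu}$. The function $\omega^\mu\Lambda_\omega^{t-\mu}$ is monotone in $\omega$. It equals $\omega_0^t$ at $\omega=\omega_0$. It equals $\delta^{-d/\beta}$ at $\omega=1/\delta$, because $\mu+(t-\mu)/\beta=d/\beta$. In every case, then, the dimension is at most $C\delta^{-\kappa}H_K$.

*Counting.* There are $O(\log(1/\delta))$ pairs $(v,\omega)$. By (7), the bounded vector $\mathcal L_K(f-\bar f)$ lies within $C\delta^\beta\log(1/\delta)$ of a space of dimension $k\le C\delta^{-\kappa}H_K\log(1/\delta)$, which depends only on the net elements. A ball of bounded radius in that space is covered by $(C\delta^{-\beta})^k$ balls of radius $\delta^\beta$. The net elements can be chosen in at most $\exp(C\omega_0^t)\le\exp(CH_K)$ ways. Since $\kappa$ is arbitrary, the logarithms can be absorbed. ∎

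### 6.5 Upper bound in Theorem 1(b)

We split the averaged image into resolution bands and estimate each band separately.

*Local polynomial fits.* Fix a nonzero $w\ge0$ in $C_c^\infty((0,1)^d)$. On each cube $(k+(0,1]^d)/K$, let $S_Kf$ be the polynomial of degree at most $\max(d,\lceil\beta\rceil)$ fitted to the grid values of $f$ by least squares with weights $w(K\mathbf X_j-k)$. Define $S_K^\circ f$ in the same way, with integrals in place of sums.

As $m/K\to\infty$, the normalized discrete Gram matrix converges to the continuous one, which is positive definite. Hence there is a constant $\ell_0\ge1$ such that, for $K\le m/\ell_0$, the operator $S_K$ is well defined, reproduces polynomials, and is uniformly bounded in $\|\cdot\|_N$ and in the sup norm. For $f\in\mathcal H$ we claim that
$$\|f-S_Kf\|_N\le CK^{-\beta},\qquad\|S_Kf-S_K^\circ f\|_N\le Cm^{-\beta}. \tag{8}$$

The first bound follows from Taylor's formula, since $\mathcal H$ is bounded in $C^\beta$. For the second, rescale one cube to $[0,1]^d$. There $e=f-S_K^\circ f$ has $C^\beta$ norm $O(K^{-\beta})$, and $\int e(y)y^aw(y)\,dy=0$ for every monomial $y^a$ used in the fit.

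The integrand extends to a periodic $C^\beta$ function. Riemann sums of mesh $K/m$ are exact for trigonometric polynomials of degree less than $m/K$. By Jackson's theorem, the normalized discrete moments of $e$ are therefore $O(K^{-\beta}(K/m)^\beta)$. So $S_Kf-S_K^\circ f=S_Ke=O(m^{-\beta})$, which proves (8).

*The bands.* Put $\delta=T^{-1/(2\beta+\bar t_\varrho)}$, so that
$$\delta^{2\beta}=\delta^{-\bar t_\varrho}/T=\phi(\bar t_\varrho).$$
By (A3), $1/\delta\le m$. Let $K_*$ be the largest power of two not exceeding $1/(\ell_0\delta)$. Define $\Pi_1=S_1$, and $\Pi_K=S_K-S_{K/2}$ for $2\le K\le K_*$.

For $K\ge2$ we have $\Pi_K=\Pi_K(I-P_{K/2})$. By Lemma 1(a) and (b), the covariance of $\Pi_K\xi$ has norm at most $CK^{-\alpha}/T$. Its rank is at most $CK^d$.

On each cube, the coefficients of $S_K^\circ f$ are fixed linear combinations of entries of the vectors $\mathcal L_Kf$ with $\varphi(y)=y^aw(y)$. Lemma 6 and (8) therefore provide a net $\mathcal N_K$ for $\Pi_K\mathcal H$ in $\|\cdot\|_N$, with radius $C\delta^{\beta-\kappa}$ and at most $\exp(C\delta^{-\kappa}H_K)$ elements.

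Let $\widetilde f_K$ be an element of $\mathcal N_K$ nearest to $\Pi_K\overline Y$. Our estimator is $\widetilde f=\sum_{K\le K_*}\widetilde f_K$. By (4) with $r=0$,
$$E\|\widetilde f_K-\Pi_Kf_0\|_N^2\le C\delta^{2\beta-2\kappa}+C\delta^{-\kappa}\min(H_K,K^d)K^{-\alpha}/T. \tag{9}$$

*The variance term.* For any $H>0$ we have $\min(H,K^d)K^{-\alpha}\le H^\varrho$. So the first two terms of $H_K$ contribute at most $\delta^{-\varrho t\beta/(2\beta-1)}+\delta^{-\varrho d/\beta}$.

For the third term, suppose first that $K\le\delta^{-1/\beta}$. Then $K^{d-\alpha}\le\delta^{-\varrho d/\beta}$. On the remaining range $\delta^{-1/\beta}\le K\le1/\delta$, the function $\delta^{-\mu}K^{t-\mu-\alpha}$ is monotone. Its values at the endpoints are $\delta^{-\varrho d/\beta}$ and $\delta^{-(t-\alpha)}$. Altogether,
$$\min(H_K,K^d)K^{-\alpha}\le C\delta^{-\bar t_\varrho}.$$

Thus (9) is at most $C\delta^{-2\kappa}\phi(\bar t_\varrho)$. There are $O(\log T)$ bands, and $\|f_0-S_{K_*}f_0\|_N\le C\delta^\beta$ by (8). It follows that
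$$E\|\widetilde f-f_0\|_N^2\le C\delta^{-2\kappa}\phi(\bar t_\varrho)\log^2T.$$
As $\kappa$ is arbitrary, Theorem 1 is proved. ∎

*The additive case in Example 2.* If $f$ depends only on $x_p$, the coefficients of $S_Kf$ on cube $k$, in local coordinates, depend only on $k_p$. So $\Pi_K$ maps all additive functions into one linear space of dimension $O(K)$. Projecting $\Pi_K\overline Y$ on this space has risk $O(K^{1-\alpha}/T)$. For $\alpha=2$, the square roots of these bounds form a geometric series. Using all bands $K\le m/\ell_0$ and (8) gives the risk $O(T^{-1}+m^{-2\beta})$.

### 6.6 Proof of Corollary 1

Under (A3) we have $D_*\le m^t\le N$, so $\phi(\varrho t)\le n^{-1}$. For $\beta\le d/t$, both parts now follow from Theorems 1(a) and 2.

Let $\beta>d/t$. Each of $\varrho d/\beta$, $t-\alpha$ and $\varrho t\beta/(2\beta-1)$ is strictly less than $\varrho t$. Hence $\bar t_\varrho<\varrho t$, and (i) follows from Theorems 1(b) and 2.

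For (ii) it suffices to show that $\bar t_\varrho=t_\varrho$. The roots of $t\beta^2=d(2\beta-1)$ are $(1\pm\varrho_0)d/t$. So for $d/t<\beta\le\beta_0$ we have $t\beta/(2\beta-1)\le d/\beta$, as required. For $\beta\ge\beta_0$ and $\varrho\ge\varrho_0$, use the fact that $\beta/(2\beta-1)$ is decreasing:
$$\frac{\varrho t\beta}{2\beta-1}\le\frac{\varrho d}{\beta_0}=\varrho d(1-\varrho_0)\le\varrho d-d\varrho_0^2=t-\alpha.\qquad\blacksquare$$
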